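# HIDDEN OUTCOMES, RECOVERED LAWS: COMPARISON FEEDBACK LEARNS STOCHASTIC WORLD MODELS AT THE SUPERVISED RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under comparison feedback, a world model proposes a few candidates and is told only which one lies nearest to what happened. Recent work shows that the usual losses for this feedback can damage prediction, and that training can need far more comparisons than observed outcomes. Can comparisons teach the law of a random outcome, and at what price? We answer this for every finite class $\mathcal F$ of world models with at most $s$ possible outcomes per context, judged by Euclidean distance in dimension $D$. With at most $s+1$ candidates per query, $T$ answers give average total-variation error $\sqrt{\Gamma\ln|\mathcal F|/T}$, where $\Gamma=\mathrm{poly}(s)\,D\ln(2D)$. The bound does not depend on the number of outcomes or on their arrangement, and contexts need never repeat. For fixed $s$, the dependence of $\Gamma$ on $D$ is optimal up to logarithms. If nonzero probabilities are bounded below, $\Gamma$ moves to a lower-order term and the leading term is that of outcome supervision. The proof rests on a structure theorem: sparse laws that answer every small query alike must place their mass on the same few outcomes.

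## 1 INTRODUCTION

Comparing predicted futures is often easier than describing the true one, which makes comparisons an attractive training signal for world models. Two recent findings cast doubt on this signal. RENEW reports that its naive preference learner needs about a million comparisons to match a thousand observed transitions (Bhamidipaty et al., 2026). Anonymous (2027) shows that Bradley–Terry training fits a biased law even with an exact oracle. That work removes the bias with the *channel likelihood*, the probability that a model gives to the oracle's answer. Yet this likelihood leaves the mass inside the winner's cell unsupervised, and it can rank a worse predictor first.

These findings concern particular learning rules. They leave open what the feedback itself can teach.

> **Research Question**
>
> Can comparisons recover the law of a random outcome? How many comparisons replace one observed outcome?

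Two obstacles stand in the way. First, an outcome may be a whole frame, so there are too many outcomes to try in turn. Second, every query concerns a fresh random outcome. Successive answers therefore cannot be intersected to locate a target, and two laws with disjoint supports can answer every pairwise query identically.

We overcome both obstacles when each context has few likely outcomes. The learner need not know which outcomes these are, and they may differ across models and contexts. Our contributions are twofold.

- We prove that the channel likelihood, with actively chosen candidates, learns every such class at the supervised rate. The overhead is polynomial in the number of likely outcomes and nearly linear in the dimension.
- We show that the dependence on the dimension is necessary, that without sparsity the cost can be exponential, and that pairs of candidates cannot suffice.

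## 2 Related Work

**Comparison feedback.** The oracle and the channel likelihood come from Anonymous (2027), who gives identifying examples with three outcomes but no sample bound. Comparison-based search uses a similar oracle to locate one fixed target (Chumbalov et al., 2020). Bounds there include those of Karbasi et al. (2011), which depend on a doubling constant, and Lim & Auer (2011), which allow noisy answers and are exponential in $D$. Search corresponds to a deterministic outcome at a single context. Our subject is random outcomes.

**Sparse mixtures.** Each outcome ranks the candidates, so a sparse law is a mixture of few rankings. Partial identification recovers an $s$-sparse mixture from low-order marginals known to precision $s^{-O(\log s)}$ (Wigderson & Yehudayoff, 2016; De et al., 2018). These methods also pay polynomially in the number of items, which here is the number of outcomes. We avoid both costs.

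**Tools.** The learner follows the estimation-to-decisions template of Foster et al. (2021), and our work lies in bounding its value. We also borrow the leave-one-out argument behind inference dimension (Kane et al., 2017), standard monomials (Anstee et al., 2002), Siegel's pigeonhole lemma, and the analysis of random search trees (Seidel & Aragon, 1996). The geometric part uses the trace bound on rank (Alon, 2009) and an argument on negative inner products from the study of spherical codes (Bukh, 2016).

## 3 Problem Setup

**Outcomes and distances.** The outcomes form an arbitrary finite set $\mathcal Y\subset\mathbb R^D$, with the known distance $d(y,x)=\|y-x\|^2$. This covers tokenizer codebooks. After unary encoding, it also covers the $\ell_1$ distance between grids of $L$ cells with values in $\{0,\dots,v-1\}$. There $D=(v-1)L$, while $|\mathcal Y|$ can be $v^L$.

**What the oracle reveals.** Each outcome $y$ ranks $\mathcal Y$ by increasing distance from $y$, with ties broken by a fixed order.

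**Definition 3.1** (Winner and cell)**.** *A* bank *is a nonempty set $C\subseteq\mathcal Y$. The* winner *of $y$ in $C$ is the element of $C$ that $y$ ranks first. The* cell *of $x\in C$ is the set of outcomes with winner $x$. For a law $p$, the law of the winner is $Q_p^C$.*

When no outcome is equidistant from two others, this is exactly the oracle of Anonymous (2027), which discards ties.

**Models and sparsity.** A world model $f$ maps each context $H$ to a law $f(H)$ on $\mathcal Y$. The learner knows a finite class $\mathcal F$, with $|\mathcal F|\ge2$, that contains the true model $f^\star$.

**Definition 3.2** (Sparsity)**.** *A law is $(s,\zeta)$-sparse if some set of at most $s$ outcomes has mass at least $1-\zeta$. The class $\mathcal F$ is $(s,\zeta)$-sparse if every $f(H)$ is.*

**Protocol and error.** In round $t$, a context $H_t$ arrives, chosen in any way from the past. The learner predicts a law $r_t$ and proposes a bank $C_t$. A fresh $Y_t\sim f^\star(H_t)$ is drawn, and the learner sees only its winner $w_t$. We measure

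$$\mathrm{Err}_T:=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{TV}\big(f^\star(H_t),r_t\big).$$

If $Y_t$ itself were observed, the Bayes mixture and Pinsker's inequality would give the standard supervised guarantee

$$\mathrm{Err}_T\le\sqrt{\frac{\ln|\mathcal F|}{2T}}.\tag{1}$$

Throughout, $O(\cdot)$ hides only absolute constants.

## 4 From Feedback to Prediction

> **Key Findings**
>
> - **Can comparisons recover the law?** Yes, at the supervised rate, with an overhead that does not depend on $|\mathcal Y|$ (Section 4.1).
> - **Why can errors not hide inside cells?** Euclidean space has no room for many outcomes that all small banks confuse (Section 4.2).
> - **Can a planner keep exploiting the model?** No. The average gap between imagined and real return obeys the same bound, multiplied by the horizon (Section 4.3).

### 4.1 Fitting: Comparisons Reach the Supervised Rate

The learner weights each model by its channel likelihood and forms the mixture

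$$\nu_t(f)\propto\prod_{i<t}Q^{C_i}_{f(H_i)}(w_i),\qquad \bar p_t=\sum_f\nu_t(f)\,f(H_t).$$

For a parameter $\lambda>0$, it chooses a law $r$ and a distribution $q$ over banks of at most $s+1$ candidates that minimize

$$\max_{f:\ \nu_t(f)>0}\Big\{\mathrm{TV}\big(f(H_t),r\big)-\lambda\,\mathbb E_{C\sim q}\,\mathrm{KL}\big(Q^C_{f(H_t)}\,\|\,Q^C_{\bar p_t}\big)\Big\}.\tag{2}$$

It predicts $r_t=r$ and draws $C_t\sim q$.

**Theorem 4.1** (Supervised rate)**.** *There is $\Gamma=O(s^{26}D\ln(2sD))$ such that, for every $(s,\zeta)$-sparse class and every $T$, the learner with a suitable $\lambda$ satisfies*

$$\mathrm{Err}_T\le\sqrt{\frac{\Gamma\ln|\mathcal F|}{T}}+400s^5\zeta.\tag{3}$$

*(Proof in Section A.4.)*

Theorem 4.1 says that, for $\zeta=0$, $2\Gamma$ comparisons do the work of one outcome in (1). It assumes nothing about separation, aspect ratio or doubling. Because $\mathcal Y$ is arbitrary, the banks may be restricted to outcomes that some model predicts at the current context. We have not optimized the powers of $s$.

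**Theorem 4.2** (No leading-order price)**.** *Suppose also that $\zeta=0$ and that every nonzero probability of every model is at least $\tau$. With a suitable $\lambda$,*

$$\mathrm{Err}_T\le\sqrt{\frac{\ln|\mathcal F|}{2T}}+\frac{\Gamma\ln|\mathcal F|}{\tau^2T}.$$

*(Proof in Section A.4.)*

The first term is exactly (1). The second pays for finding where the mass lies. Once a bank contains the support, the winner is the outcome itself.

### 4.2 Structure: Agreement on Answers Forces a Common Support

Both theorems follow from a statement about a single context.

**Theorem 4.3** (Common support)**.** *Let $\mu$ be a finitely supported distribution over $(s,\zeta)$-sparse laws, and let $\bar p$ be a law. Suppose that*

$$\mathbb E_{p\sim\mu}\,\mathrm{KL}(Q_p^C\,\|\,Q_{\bar p}^C)\le I\quad\text{for every bank with }|C|\le s+1.$$

*For every $\tau>0$ with $\tau\ge50s^4\zeta$, there is a nonempty set $\mathcal S$ of at most $s$ outcomes such that*

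$$\mu\{p:\ p(y)\ge\tau\text{ for some }y\notin\mathcal S\}\le\frac{\Gamma_0I}{\tau^2},\qquad\Gamma_0=O(s^{24}D\ln(2sD)).$$

*(Proof in Sections A.1–A.3.)*

The proof shows that a counterexample would contain many outcomes that rank one another in only a few ways. Let $U_x(y)$ be the set of outcomes that $y$ ranks strictly before $x$.

**Definition 4.4** (Tame set)**.** *A set $X\subseteq\mathcal Y$ is* tame *if, for every nonempty $V\subseteq X$,*

- *(T1) the points of $X\setminus V$ have at most $s$ different winners in $V$;*
- *(T2) for each $x\in V$, the points $y\in X\setminus V$ give at most $2s$ different sets $U_x(y)\cap V$.*

**Theorem 4.5** (Tame sets are small)**.** *Every tame subset of $\mathbb R^D$ has $O(s^{10}D)$ points. (Proof in Section B.)*

Theorem 4.5 is the only step that uses geometry. A packing argument would give a bound exponential in $D$. We instead subtract a low-rank part from the distance matrix and show that the diagonal of the remainder forces high rank.

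### 4.3 Decisions: Exploitation Dies Out

Consider episodes of $h$ steps with return in $[0,1]$ and a fixed initial distribution. Before episode $t$, rule (2) defines a prediction at every context, and hence a world model $\hat f_t$. A planner inspects $\hat f_t$ and runs any policy $\pi_t$ in the true environment. The learner makes one query, at a uniformly random step. Let $J(\pi,f)$ be the expected return of $\pi$ under $f$.

**Corollary 4.6** (Exploitation)**.** *For every planner, $\frac1T\sum_t\mathbb E\,|J(\pi_t,\hat f_t)-J(\pi_t,f^\star)|$ is at most $h$ times the right side of (3). (Proof in Section A.4.)*

## 5 Limits

We ask whether each ingredient of Theorem 4.1 is needed. In this section, banks have at most $K$ candidates and the learner is arbitrary. Section C gives the proofs.

### 5.1 Q1: Is the Dimension Needed?

**Proposition 5.1.** *For $D\ge4$ and $m\ge1$, there are a $(1,0)$-sparse class with $\ln|\mathcal F|=m\ln D$ and a context sequence on which every learner has worst-case error at least $1/2$ whenever $T\le mD/(4K)$.*

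This is the usual obstruction for bandit feedback (Daniely & Helbertal, 2013). Any bound of the form (3) therefore needs $\Gamma=\Omega(D/(K\ln D))$.

### 5.2 Q2: Is Sparsity Needed?

**Proposition 5.2.** *In every dimension $D$, there are two laws with disjoint supports for which every learner has worst-case error at least $\frac12(1-2KTe^{-D/18})$.*

A single observed outcome would tell these laws apart.

### 5.3 Q3: Do Pairs Suffice?

**Proposition 5.3.** *For $K\ge2$, there are an outcome set in $\mathbb R^K$ and two $(2^{K-1},0)$-sparse laws with disjoint supports that have the same winner law on every bank.*

Pairwise feedback can thus fail already for $s=2$. The construction is a Euclidean version of the parity obstruction for mixtures of rankings (Mao & Wu, 2022).

> **Takeaway**
>
> For fixed sparsity and bank size $s+1$, the worst-case price of comparisons is linear in the dimension, up to logarithms. Random outcomes can require more than two candidates, and diffuse outcomes can require exponentially many queries.

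## 6 Conclusion

Comparison feedback carries enough information to learn any finite class of sparse stochastic world models at the supervised rate. The channel likelihood extracts this information when the banks are chosen to expose disagreement between models. The guarantee is statistical: solving (2) as written enumerates models and banks. It also assumes a known distance and a class that contains the truth. An efficient learner and the best power of $s$ remain open.

## References

Noga Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

Anonymous. Winning comparisons, losing predictions: Comparison feedback misleads world models. Under review for ICLR, 2027.

Richard Anstee, Lajos Rónyai, and Attila Sali. Shattering news. *Graphs and Combinatorics*, 18, 2002.

Logan Mondal Bhamidipaty, Mykel Kochenderfer, and Subramanian Ramamoorthy. RENEW: Towards learning world models and repairing model exploitation from preferences. arXiv:2607.14180, 2026.

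Boris Bukh. Bounds on equiangular lines and on related spherical codes. *SIAM Journal on Discrete Mathematics*, 30, 2016.

Daniyar Chumbalov, Lucas Maystre, and Matthias Grossglauser. Scalable and efficient comparison-based search without features. In *ICML*, 2020.

Amit Daniely and Tom Helbertal. The price of bandit information in multiclass online classification. In *COLT*, 2013.

Anindya De, Ryan O'Donnell, and Rocco Servedio. Learning sparse mixtures of rankings from noisy information. arXiv:1811.01216, 2018.

Dylan Foster, Sham Kakade, Jian Qian, and Alexander Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Daniel Kane, Shachar Lovett, Shay Moran, and Jiapeng Zhang. Active classification with comparison queries. In *FOCS*, 2017.

Amin Karbasi, Stratis Ioannidis, and Laurent Massoulié. From small-world networks to comparison-based search. arXiv:1107.3059, 2011.

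Shiau Hong Lim and Peter Auer. Noisy search with comparative feedback. In *UAI*, 2011.

Cheng Mao and Yihong Wu. Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Annals of Statistics*, 50, 2022.

Raimund Seidel and Cecilia Aragon. Randomized search trees. *Algorithmica*, 16, 1996.

Avi Wigderson and Amir Yehudayoff. Population recovery and partial identification. *Machine Learning*, 102, 2016.

## A Proofs for Learning

### A.1 Few Winners and Few Classes

Assume the hypotheses of Theorem 4.3, and put

$$\eta=\frac{\tau}{50s^4}\ge\zeta,\qquad\beta=\frac{2s^2I}{\eta^2}.$$

The theorem is trivial if $\beta\ge1$, so assume $\beta<1$.

A law $p$ *passes* a bank $C$ if $\mathrm{TV}(Q_p^C,Q_{\bar p}^C)\le\eta$. By the inequalities of Pinsker and Markov, a given bank of size at most $s+1$ is failed with $\mu$-probability at most $I/(2\eta^2)$. Any $4s^2$ such banks are therefore all passed with probability at least $1-\beta>0$.

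An outcome $y$ is *heavy* for $p$ if $p(y)\ge\tau$. A set $E\subseteq\mathcal Y$ is *rare* if

$$\mu\{p:\ E\text{ contains a heavy outcome of }p\}\le\beta,$$

and *common* otherwise. Common sets are nonempty, and their supersets are common. For an outcome $x$ and sets $U\subseteq V\subseteq\mathcal Y$, define the *class*

$$E(x,V,U)=\{y:\ U_x(y)\cap V=U\}.$$

The cell of $x$ in a bank $V$ is $E(x,V,\emptyset)$.

**Lemma A.1.** *(a) Every bank, of any size, has at most $s$ common cells. (b) For every $x$ and $V$, fewer than $2s$ of the classes $E(x,V,U)$ are common.*

*Proof.* (a) Suppose that $s+1$ candidates have common cells, and let $C$ consist of them. Their cells in $C$ can only be larger, so they remain common. Take a law $p_0$ in the support of $\mu$ that passes $C$. By sparsity, some cell has $p_0$-mass at most $\zeta$. Every law that passes $C$ gives this cell mass at most $\zeta+2\eta<\tau$. The cell is therefore rare, a contradiction.

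(b) For $z\in V\setminus\{x\}$, let $b_z(y)$ indicate that $y$ ranks $x$ before $z$. The monomial $b_A=\prod_{z\in A}b_z$ is the indicator of the cell of $x$ in the bank $A\cup\{x\}$. Suppose that $2s$ classes are common. They correspond to $2s$ distinct values of the vector $(b_z)_z$, and the monomials span all functions on these values.

Give the elements $z$ distinct powers of two as weights, and order the sets $A$ by total weight. Keep $A$ if $b_A$, as a function on the $2s$ values, is not in the span of earlier monomials. The kept family $\mathcal B$ indexes a basis, so $|\mathcal B|=2s$. It is closed under subsets. Indeed, if $b_A$ is a combination of earlier monomials and $z\notin A$, multiplying by $b_z$ shows the same for $b_{A\cup\{z\}}$.

For $A,A'\in\mathcal B$, counting the subsets of $A$ and of $A'\setminus A$ gives

$$2s\ge2^{|A|}+2^{|A'\setminus A|}-1\ge2|A\cup A'|-1.$$

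Hence the banks $A\cup A'\cup\{x\}$ have size at most $s+1$, and there are at most $4s^2$ of them. Take $p_0$ in the support of $\mu$ that passes them all. Let $R$ be a set of at most $s$ outcomes with $p_0(R)\ge1-\zeta$.

There are $(2s)^{2s}$ combinations of the $b_A$, $A\in\mathcal B$, with coefficients in $\{0,\dots,2s-1\}$. They have at most $(2s(2s-1)+1)^s<(2s)^{2s}$ different restrictions to $R$. Subtracting two with the same restriction gives

$$g=\sum_{A\in\mathcal B}c_Ab_A,\qquad g|_R=0,\qquad c_A\in\mathbb Z,\qquad0<\sum_A|c_A|\le4s^2.$$

By linear independence, $g$ equals a nonzero integer on one of the $2s$ classes, say $E$. The function $g^2$ is a combination of cell indicators of the banks above, with coefficients of total absolute value at most $16s^4$. Every $p$ that passes these banks therefore satisfies

$$p(E)\le\mathbb E_p\,g^2\le\mathbb E_{p_0}\,g^2+32s^4\eta\le16s^4(\zeta+2\eta)<\tau.$$

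So $E$ is rare, a contradiction. ∎

### A.2 A Near-Linear Cover of the Irregular Outcomes

Fix a nonempty $X\subseteq\mathcal Y$ with $|X|\le N$. For $x\in X$, call the pair $(U,x)$ common if $E(x,X,U)$ is common. An outcome $y$ is *regular for $X$* if $(U_x(y)\cap X,x)$ is common for every $x\in X$.

**Lemma A.2.** *The outcomes that are not regular for $X$ are covered by at most $52s^4N(1+\ln N)$ rare sets.*

*Proof.* A *left end* is either $P=\emptyset$, or $P=U\cup\{x\}$ for a common pair $(U,x)$. A *right end* is either $P'=X$, or $P'=U'$ for a common pair $(U',x')$. Ends that come from different pairs are counted separately. A *gap* consists of a left end and a right end with $P\subsetneq P'$. Its width is $w=|P'\setminus P|$. Its *posts* are $x$ and $x'$, when they exist. The posts are distinct and lie outside $P'\setminus P$.

Let the elements of $X$ arrive in a uniformly random order. A gap is *active* if its posts arrive before every element of $P'\setminus P$.

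**Construction.** For an active gap, let $z$ be the first element of $P'\setminus P$ to arrive. The outcomes with $P\subseteq U_z(y)\cap X\subseteq P'$ form the single class $E(z,V,P)$, where $V=X\setminus(P'\setminus P)$. Add the other $w-1$ elements of $P'\setminus P$ to $V$ one at a time. Each addition splits each remaining class in two. Whenever a class is rare, move it to the cover.

By Lemma A.1(b), fewer than $2s$ classes remain at each stage. The gap thus contributes at most $4sw$ rare sets. They cover every $y$ in the initial class for which $(U_z(y)\cap X,z)$ is not common.

**Coverage.** Let $y$ be irregular, and let $z$ be the first element to arrive for which $(U_z(y)\cap X,z)$ is not common. Among earlier arrivals, let $x$ be the last that $y$ ranks before $z$, and let $x'$ be the first that $y$ ranks after $z$. Their pairs at $y$ are common, so they define a gap, with $P=\emptyset$ or $P'=X$ if $x$ or $x'$ is missing. The set $P'\setminus P$ contains $z$ and no earlier arrival. This gap is active, and its rare sets cover $y$.

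**Size.** The gap without posts contributes at most $4sN$ sets. There are at most $4sN$ gaps with one post. Each is active with probability $1/(w+1)$, so together they contribute at most $16s^2N$ in expectation. A gap with two posts is active with probability $2/((w+1)(w+2))$ and contributes at most $8s/(w+1)$ in expectation.

Fix a left end $P$. We claim that

$$\sum_{(P',x')\text{ common},\ P'\supsetneq P}\frac1{|P'\setminus P|+1}\le2s^2(1+\ln N).\tag{4}$$

Order $X\setminus P$ at random. Each summand is the probability that $x'$ precedes all of $P'\setminus P$. Suppose this happens with $x'$ in position $t$, and let $V$ consist of the first $t$ elements. Then $V\cap P'=\emptyset$, so the cell of $x'$ in $V$ contains $E(x',X,P')$ and is common. Given $V$, the element in position $t$ is uniform in $V$. By Lemma A.1(a), its cell is common with probability at most $s/t$. Each element belongs to fewer than $2s$ common pairs, and summing over $t$ proves (4).

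At most $2sN$ left ends have a post. The expected size of the cover is therefore at most $4sN+16s^2N+32s^4N(1+\ln N)$, and some arrival order achieves this. ∎

### A.3 Proof of Theorem 4.3

Let $\mathcal S$ be the set of outcomes $y$ for which $\{y\}$ is common. Each lies in its own cell of the bank $\mathcal S$, so $|\mathcal S|\le s$ by Lemma A.1(a). If $\mathcal S$ is empty, add any one outcome.

Let $\alpha$ be the probability that $p\sim\mu$ has a heavy outcome outside $\mathcal S$, and assume $\alpha>0$. Draw $p$ conditionally on this event and select one such outcome. The resulting law $\pi$ gives mass at most $\beta/\alpha$ to every rare set. Every singleton in its support is rare.

Let $N_0=O(s^{10}D)$ be an integer bound from Theorem 4.5, and draw $N=2N_0+2$ independent points from $\pi$. Call a draw *good* if it differs from all other draws and is regular for the set of the other draws. Condition on the other draws and apply Lemma A.2. A given draw fails to be good with probability at most

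$$53s^4N(1+\ln N)\,\beta/\alpha.\tag{5}$$

The good draws form a tame set. To see this, let $V$ be a set of good draws, $x\in V$, and $y\notin V$ another good draw. Let $X$ be the set of draws other than $y$. The class $E(x,V,U_x(y)\cap V)$ contains $E(x,X,U_x(y)\cap X)$, so it is common. Lemma A.1(b) gives (T2). When $x$ is the winner of $y$ in $V$, this class is the cell of $x$, and Lemma A.1(a) gives (T1).

If (5) were at most $1/2$, some sample would have more than $N_0$ good draws, contradicting Theorem 4.5. Hence

$$\alpha\le106s^4N(1+\ln N)\,\beta=O\big(s^{24}D\ln(2sD)\big)\,I/\tau^2.\qquad∎$$

### A.4 Proofs of Theorems 4.1 and 4.2 and Corollary 4.6

**Reduction to one context.** The mixture's probabilities of the observed winners telescope:

$$\prod_tQ^{C_t}_{\bar p_t}(w_t)=\frac1{|\mathcal F|}\sum_f\prod_tQ^{C_t}_{f(H_t)}(w_t)\ge\frac1{|\mathcal F|}\prod_tQ^{C_t}_{f^\star(H_t)}(w_t).$$

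Taking logarithms and expectations gives

$$\sum_t\mathbb E\,\mathrm{KL}\big(Q^{C_t}_{f^\star(H_t)}\,\|\,Q^{C_t}_{\bar p_t}\big)\le\ln|\mathcal F|.$$

Almost surely $\nu_t(f^\star)>0$. So if the minimum of (2) is always at most $\omega$, then

$$\mathrm{Err}_T\le\omega+\lambda\ln|\mathcal F|/T.\tag{6}$$

The expression in braces in (2) is finite, continuous and convex in $(r,q)$. By the minimax theorem, the minimum of (2) equals

$$\max_\mu\Big\{\min_r\mathbb E_{p\sim\mu}\mathrm{TV}(p,r)-\lambda I(\mu)\Big\},\qquad I(\mu)=\max_{|C|\le s+1}\mathbb E_{p\sim\mu}\mathrm{KL}(Q_p^C\,\|\,Q_{\bar p}^C).$$

Here $\bar p=\bar p_t$, and $\mu$ ranges over distributions on the laws $f(H_t)$ with $\nu_t(f)>0$. Fix $\mu$ and write $I=I(\mu)$. Every candidate lies in its own cell, so every bank $\mathcal S$ satisfies

$$\mathrm{TV}(p,Q^{\mathcal S}_{\bar p})\le p(\mathcal Y\setminus\mathcal S)+\mathrm{TV}(Q_p^{\mathcal S},Q_{\bar p}^{\mathcal S}).\tag{7}$$

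**Proof of Theorem 4.1.** Let $u>200s^5\zeta$, and apply Theorem 4.3 with $\tau=u/(4s)$. A law with no heavy outcome outside $\mathcal S$ has $p(\mathcal Y\setminus\mathcal S)\le s\tau+\zeta\le u/2$. By (7) and the inequalities of Pinsker and Markov,

$$\mu\{\mathrm{TV}(p,Q^{\mathcal S}_{\bar p})>u\}\le\Gamma_1I/u^2,\qquad\Gamma_1=16s^2\Gamma_0+2.$$

Independent draws $p,p'\sim\mu$ therefore have $\mathrm{TV}(p,p')>2u$ with probability at most $2\Gamma_1I/u^2$. Take $r=\mathbb E_\mu\,p$ and $\Gamma=32\Gamma_1$. Convexity and integration over $u$ give

$$\mathbb E\,\mathrm{TV}(p,r)\le\mathbb E\,\mathrm{TV}(p,p')\le400s^5\zeta+2\int_0^\infty\min\Big\{1,\frac{2\Gamma_1I}{u^2}\Big\}\,du=400s^5\zeta+\sqrt{\Gamma I}.$$

Since $\sqrt{\Gamma I}-\lambda I\le\Gamma/(4\lambda)$, inequality (6) holds with $\omega=400s^5\zeta+\Gamma/(4\lambda)$. Choosing $\lambda=\frac12\sqrt{\Gamma T/\ln|\mathcal F|}$ gives (3). ∎

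**Proof of Theorem 4.2.** Apply Theorem 4.3 with the given $\tau$. Every outcome of positive probability is heavy, so (7) gives

$$\mathbb E\,\mathrm{TV}(p,Q_{\bar p}^{\mathcal S})\le\Gamma I/\tau^2+\sqrt{I/2}.$$

For $\lambda=\Gamma/\tau^2+\lambda_0$, inequality (6) thus holds with $\omega=1/(8\lambda_0)$. Take $\lambda_0=\sqrt{T/(8\ln|\mathcal F|)}$. ∎

**Proof of Corollary 4.6.** Couple the real and imagined runs of $\pi_t$ maximally at each step until they separate. The probability of separation is at most the expected sum of $\mathrm{TV}(f^\star(H),\hat f_t(H))$ over the $h$ contexts of the real run. This equals $h$ times the expected error at the queried step, and it bounds the difference of returns. Average over episodes and apply Theorem 4.1. ∎

## B Proofs for Tame Sets

Subsets of tame sets are tame. We may assume that the sets below have at least two points.

### B.1 Representatives

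**Lemma B.1.** *Let $X$ be tame and $x\in X$. There are a set $F\subseteq X$ with $|F|\le4s$ and at most $2s$ subsets of $X\setminus F$, called representatives, such that for every $y\in X\setminus F$, the set $U_x(y)$ agrees with some representative on $X\setminus(F\cup\{y\})$.*

*Proof.* Consider disjoint sets $Y,V\subseteq X$ with $x\in V$ and $|V|\le|Y|$, such that the sets $U_x(y)\cap V$, $y\in Y$, are distinct. Such a pair exists with $|Y|=1$, and $|Y|\le2s$ by (T2). Choose one with $|Y|$ largest, and put $F=Y\cup V$.

Let $y\in X\setminus F$. By maximality, $U_x(y)\cap V=U_x(y_0)\cap V$ for some $y_0\in Y$. If $U_x(y)$ and $U_x(y_0)$ differed at some $z\in X\setminus(F\cup\{y\})$, then $(Y\cup\{y\},V\cup\{z\})$ would be a larger pair. The sets $U_x(y_0)\cap(X\setminus F)$ are therefore representatives. ∎

### B.2 A Nearly Equilateral Subset

**Lemma B.2.** *Let $\theta=1/(160s)$. There is an absolute constant $c_1$ with the following property. Every tame set of $m$ points whose pairwise values of $d$ lie in $[1,16]$ contains at least $m/(c_1s^8)$ points whose pairwise values lie in $[a,(1+\theta)a]$, for some $a\in[1,16]$.*

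*Proof.* Put $k=(1120s)^2$, so that $7/\sqrt k=\theta$. One point suffices when $m\le c_1s^8$. We may therefore assume that $m$ exceeds a large constant multiple of $k^3s^2$.

**Many pairs lie near the minimum distance.** Let $W=\lfloor m/(32k)\rfloor$. For $0\le i\le16k$, let $a_i$ be the largest minimum pairwise value of $d$ among subsets of size $m-iW$. These numbers are nondecreasing and lie in $[1,16]$, so $a_{i+1}\le a_i+1/k$ for some $i$. Let $R$ be a subset that attains $a:=a_i$. Join two points of $R$ when $d\le a_{i+1}$. By the definition of $a_{i+1}$, every independent set has fewer than $|R|-W$ points. Every vertex cover thus has more than $W$ points.

This graph has no induced matching with $s+1$ edges. Otherwise, one endpoint of each edge would form a bank in which the other endpoints have $s+1$ different winners, contrary to (T1).

Call a vertex *high* if its degree exceeds $\Delta=W/(4s)$. Take a maximal induced matching among the other vertices. Its endpoints have at most $2s\Delta=W/2$ neighbors, and these neighbors together with the high vertices cover all edges. Hence more than $W/2$ vertices are high.

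**Many points share $k$ neighbors.** The neighbors of a high vertex $y$ form an initial segment of its ranking of $R\setminus\{y\}$. Since $\Delta\ge2(k+4s)$, at least $\Delta/2$ of them are preceded by $k+4s$ or more other neighbors. Some $x\in R$ is such a neighbor for at least $W\Delta/(4m)$ vertices $y$.

Apply Lemma B.1 to $R$ and $x$. Among these vertices, discard those in $F$ and keep the largest group with the same representative $U$. For each $y$ in the group, $U\setminus\{y\}$ has at least $k$ elements, all of them neighbors of $y$. Choose $B\subseteq U$ with $|B|=k$, and remove $B$ from the group. The remaining set $A$ is completely joined to $B$, and

$$|A|\ge\frac1{2s}\Big(\frac{W\Delta}{4m}-4s\Big)-k=\Omega\Big(\frac m{k^2s^2}\Big).$$

**These points are nearly orthogonal.** Let $\bar z$ be the mean of $B$. For $y\in A$,

$$a+\frac1k\ge\frac1k\sum_{z\in B}d(y,z)=\|y-\bar z\|^2+\frac1{2k^2}\sum_{z,z'\in B}d(z,z')\ge\|y-\bar z\|^2+\frac a2\Big(1-\frac1k\Big).$$

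The vectors $u_y=\sqrt{2/a}\,(y-\bar z)$ thus satisfy $\|u_y\|^2\le1+3/k$. For $y\ne y'$ we have $\|u_y-u_{y'}\|^2\ge2$, so $\langle u_y,u_{y'}\rangle\le3/k$.

Let $\gamma=\sqrt{12/k}$. Suppose that $t$ of these vectors have inner product below $-\gamma$ with a given $u_y$. Cauchy–Schwarz applied to their sum gives $\gamma^2t^2\le2(2t+3t^2/k)$, so $t<k$. A greedy choice therefore yields at least $|A|/k$ points with all inner products at least $-\gamma$. For distinct points among them,

$$1\le d(y,y')/a\le1+3/k+\gamma\le1+\theta.$$

Their number is $\Omega(m/(k^3s^2))=\Omega(m/s^8)$. ∎

### B.3 Proof of Theorem 4.5

**A common nearest neighbor.** Let $X$ be tame. For $y\in X$, let $\phi(y)$ be its winner in $X\setminus\{y\}$. Choose one preimage of each value of $\phi$, and let $V$ be a uniformly random subset of $X$. With probability $1/4$, a given value lies in $V$ and its preimage does not. By (T1), $\phi$ takes at most $4s$ values.

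Some value thus has a preimage set $X'$ of size at least $|X|/(4s)$. Move the origin to this value. Distinct $x,y\in X'$ are nonzero and satisfy

$$d(x,y)\ge\max(\|x\|,\|y\|)^2,\qquad\text{hence}\qquad\langle x,y\rangle\le\tfrac12\min(\|x\|,\|y\|)^2.\tag{8}$$

**Shells.** Split $X'$ into shells $X_j=\{x:2^j\le\|x\|<2^{j+1}\}$, $j\in\mathbb Z$, and write $\hat x=x/\|x\|$. For any choice of one point $x_j$ from each nonempty shell,

$$\sum_j\langle\hat x_j,u\rangle^2\le6\quad\text{for every unit vector }u.\tag{9}$$

To prove this, write the Gram matrix of the $\hat x_j$ as $G=\mathrm{Id}+G^+-G^-$, where $G^\pm$ are the positive and negative parts of its off-diagonal entries. By (8), $G^+_{ij}\le2^{-|i-j|}$, so $\|G^+\|\le2$. Let $c$ be a unit vector, and let $|c|$ be its entrywise absolute value. From $|c|^\top G|c|\ge0$ we get $|c|^\top G^-|c|\le3$. Hence $c^\top Gc\le1+2+3$, which proves (9).

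Summing (9) over an orthonormal basis shows that there are at most $6D$ nonempty shells. Shells with fewer than $8c_1s^8$ points thus hold $O(s^8D)$ points in total, and we discard them.

Within $X_j$, pairwise values of $d$ lie in $[4^j,16\cdot4^j]$. For each remaining shell, Lemma B.2 gives $A_j\subseteq X_j$ with

$$n_j:=|A_j|\ge|X_j|/(c_1s^8)\ge8$$

and pairwise values in $[a_j,(1+\theta)a_j]$, where $4^j\le a_j\le16\cdot4^j$. Put $A=\bigcup_jA_j$. It suffices to prove $|A|=O(sD)$, because then $|X|\le4s|X'|=O(s^{10}D)$.

**Rounding distances to pivots.** Make each point of $A$ a *pivot* independently with probability $\kappa=1/(40s)$. Fix $j$ and $y\in A$. Let $\omega_j(y)$ be the difference between the largest and smallest values of $d(y,\cdot)$ on $A_j\setminus\{y\}$.

For $x\in A_j\setminus\{y\}$, define $\ell_{yj}(x)=d(y,z)$, where $z$ is the last pivot of $A_j\setminus\{y\}$ that $y$ ranks no later than $x$. If there is no such pivot, use the smallest value $d_{\min}$ of $d(y,\cdot)$ on $A_j\setminus\{y\}$. The error $e_{yj}(x)=d(y,x)-\ell_{yj}(x)$ lies in $[0,\omega_j(y)]$.

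List $A_j\setminus\{y\}$ in the ranking of $y$. The increment in distance between positions $i-1$ and $i$ enters the error at position $i'\ge i$ exactly when positions $i,\dots,i'$ hold no pivot. Summing the geometric series gives

$$\mathbb E\sum_{x\ne y}e_{yj}(x)\le\frac{\omega_j(y)}\kappa,\qquad\mathbb E\sum_{x\ne y}e_{yj}(x)^2\le\frac{\omega_j(y)^2}\kappa.\tag{10}$$

**The rounded distances have low rank.** For each pivot $z\in A_j$, apply Lemma B.1 to $X$ and $z$, and call the exceptional set $F_z$. Let $L_j\subseteq\mathbb R^{A_j}$ be spanned by the constant function, the function $\|x\|^2$, and, for each pivot $z\in A_j$, the restrictions to $A_j$ of the indicators of

- its representatives,
- the singletons in $F_z$, and
- the sets $U_z(y)$ with $y\in F_z$.

Each pivot adds at most $10s$ vectors, so $\mathbb E\dim L_j\le2+10s\kappa n_j\le n_j/2$.

For every $y\in A$ and every pivot $z\in A_j\setminus\{y\}$, the space $L_j$ contains a $0/1$ vector $\chi_z$ that equals the indicator of $U_z(y)$ away from $y$. Away from $y$, the function $\ell_{yj}$ has the form

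$$\ell_{yj}=d_{\min}+\sum_z\alpha_z(1-\chi_z),\qquad\alpha_z\ge0,\qquad\sum_z\alpha_z\le\omega_j(y).$$

If $y\in A_j$, use this formula to define $\ell_{yj}(y)\in[a_j,(1+\theta)a_j]$, and put $e_{yj}(y)=-\ell_{yj}(y)$. In all cases, $d(y,\cdot)=\ell_{yj}+e_{yj}$ on $A_j$, with $\ell_{yj}\in L_j$.

Let $\Pi_j$ be the orthogonal projection onto $L_j^\perp$, and let $M_j$ be the matrix whose rows are the points of $A_j$. Since $2\langle x,y\rangle=\|x\|^2+\|y\|^2-d(y,x)$,

$$\Pi_jM_jy=-\tfrac12\Pi_je_{yj}.\tag{11}$$

Define the positive semidefinite $D\times D$ matrices $S_j=4^{-j}M_j^\top\Pi_jM_j$ and $S=\sum_jS_j$.

**The trace is large.** The entries of $\Pi_j$ have absolute value at most one, and its diagonal is nonnegative. By (11),

$$\operatorname{tr}S_j=-\frac1{2\cdot4^j}\sum_{y\in A_j}(\Pi_je_{yj})(y)\ge\frac1{2\cdot4^j}\Big(a_j\operatorname{tr}\Pi_j-\sum_{y\in A_j}\sum_{x\ne y}e_{yj}(x)\Big).$$

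For $y\in A_j$ we have $\omega_j(y)\le\theta a_j$, and $\theta/\kappa=1/4$. Together with (10) and $\mathbb E\operatorname{tr}\Pi_j\ge n_j/2$, this gives $\mathbb E\operatorname{tr}S_j\ge n_j/8$. Hence

$$\mathbb E\operatorname{tr}S\ge|A|/8.\tag{12}$$

**The trace of the square is small.** Let $j\le i$. Since $S_i\preceq4^{-i}\sum_{y\in A_i}yy^\top$, equation (11) gives

$$\operatorname{tr}(S_iS_j)\le4^{-i-j}\sum_{y\in A_i}\|e_{yj}\|^2.$$

Fix $y\in A_i$, and let $x_j$ be a point of $A_j\setminus\{y\}$ farthest from $y$. By (8), $d(y,x)\ge\|y\|^2$ for all $x\in A_j\setminus\{y\}$. Therefore

$$\omega_j(y)\le\|x_j\|^2+2|\langle x_j,y\rangle|\le2^{i+j}\big(4\cdot2^{j-i}+8|\langle\hat x_j,\hat y\rangle|\big).$$

By (9), $\sum_{j\le i}4^{-i-j}\omega_j(y)^2=O(1)$. The diagonal entry contributes $4^{-2i}e_{yi}(y)^2=O(1)$. With (10), we obtain

$$\mathbb E\operatorname{tr}(S^2)\le2\sum_{j\le i}\mathbb E\operatorname{tr}(S_iS_j)=O(s|A|).\tag{13}$$

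**Conclusion.** Every symmetric $D\times D$ matrix satisfies $(\operatorname{tr}S)^2\le D\operatorname{tr}(S^2)$. Jensen's inequality, (12) and (13) give $|A|^2/64=O(sD|A|)$. Thus $|A|=O(sD)$. ∎

## C Proofs for the Limits

**Proof of Proposition 5.1.** Let $\mathcal Y=\{i\,\mathbf e_i:1\le i\le D\}$, where the $\mathbf e_i$ are the coordinate vectors. Let $\mathcal F$ contain all deterministic maps from $m$ contexts to $\mathcal Y$. Draw $f^\star$ uniformly, and present the contexts cyclically. If the outcome is not in the bank, the candidate with the lowest index wins.

Consider a context that has been queried $t\le D/(4K)$ times. Fix the learner's randomness and the outcomes at the other contexts. As long as no bank at this context contains its outcome $Y$, the transcript does not depend on $Y$. The $t$ banks along that transcript contain $Y$ with probability at most $Kt/D$. The prediction at its end gives $Y$ expected mass $1/D$. The expected error is therefore at least $1-(Kt+1)/D\ge1/2$. ∎

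**Proof of Proposition 5.2.** Let $\mathcal Y=\{\pm1\}^D\cup\{\pm3\}^D$, and take the uniform laws on the two cubes. Couple their outcomes as $\sigma$ and $3\sigma$, with $\sigma$ uniform on $\{\pm1\}^D$. Both outcomes rank the points within each cube identically. For sign vectors $x,x'$ and $b\in\{1,3\}$,

$$d(b\sigma,3x)-d(b\sigma,x')=8D-6b\langle x,\sigma\rangle+2b\langle x',\sigma\rangle.$$

This is positive when both inner products are below $D/3$ in absolute value. If that holds for the sign vectors of all candidates, the two outcomes have the same winner. By Hoeffding's inequality, it fails with probability at most $2Ke^{-D/18}$ in each round. While the transcripts agree, the predictions agree, and their two errors sum to at least one. ∎

**Proof of Proposition 5.3.** Identify $b\in\{0,1\}^K$ with the point $\sum_ib_i2^{i/2}\mathbf e_i$. Then $d(b,b')=\sum_i2^i\,\mathbf 1\{b_i\ne b_i'\}$. An outcome compares two candidates using only its bit at the highest position where they differ. Among at most $K$ candidates, at most $K-1$ such positions occur, namely those of consecutive candidates in numerical order. The winner thus depends on at most $K-1$ bits. The uniform laws on the even-weight and odd-weight strings agree on any $K-1$ bits, and each is supported on $2^{K-1}$ points. ∎
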